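\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}[section]
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\newtheorem{Def}[The]{Definition}
\newtheorem{Rq}[The]{Remark}
\newtheorem{Ex}[The]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\MISE}{MISE}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fn}{\widehat f_n}
\newcommand{\Proof}{\noindent\textbf{Proof.} }

\title{On optimal full bandwidth matrices for\\ associated kernels on arbitrary supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

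\begin{document}
\maketitle

\begin{abstract}
Associated kernels are probability densities indexed by a target and a bandwidth matrix. Their general theory gives the bias and the variance at a fixed target, while integrated expansions concern particular kernels on particular supports. In this paper, an associated kernel with a full bandwidth matrix is built on an arbitrary Borel support, bounded or not. Finite-sample expansions of the bias and the variance are proved, with a remainder function whose integral is controlled uniformly over all shapes of the matrix. It follows that the mean integrated squared error has the same expansion, constants included, as that of the Epanechnikov estimator on the whole space. No condition is put on the boundary, on the orientation of the matrix or on the ratios of its eigenvalues. The optimal full bandwidth matrix is then characterized, and it is given in closed form in the bivariate case. Finally, a lower bound on the asymptotic risk of all centred associated kernels is obtained, and a cross-validated version of the estimator is shown to reach it.
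\end{abstract}

\noindent\emph{Keywords:} Asymmetric kernel, bandwidth matrix, boundary bias, correlation structure, cross-validation.

\section{Introduction}

Smoothing a multivariate density is delicate when its support has a boundary, and more so when the smoothing should be oblique to that boundary. A symmetric kernel then loses part of its mass. Chen (1999, 2000) avoided this loss on intervals with beta and gamma kernels, and Bouezmarni and Rombouts (2010) used their products on boxes. Kokonendji and Som\'e (2015) defined general associated kernels with a full bandwidth matrix $H$. Their main result, Proposition~2.11, expands the bias and the variance at a fixed target in terms of the moments and the $L^2$ norm of the kernel. They integrate the leading terms to approximate the mean integrated squared error (MISE), and optimize over the multiples of one fixed matrix, called the Scott form (their Proposition~2.13). They leave the optimization over full matrices open, including in dimension two.

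Later multivariate work has treated one support at a time. Igarashi (2018) and Kakizawa (2022) studied correlated kernels on the orthant. Ouimet and Tolosana-Delgado (2022) and Bertin et al.\ (2023) studied the Dirichlet kernel on the simplex, with a scalar bandwidth. The closest work with a full matrix is that of Belzile et al.\ (2025), who expand the MISE of an inverse Gaussian kernel on half-spaces. General domains are covered by the boundary kernels of M\"uller and Stadtm\"uller (1999), and by the local polynomial estimators of Bertin et al.\ (2025) and Bertin and Klutchnikoff (2026), which are analysed under pointwise risk. These kernels take negative values, so they are not associated kernels.

Our aim is an integrated and uniform form of the result of Kokonendji and Som\'e. On every Borel support $\T\subseteq\R^d$ we construct an associated kernel whose estimator satisfies
\begin{equation}\label{intro}
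\MISE=\frac14\int_\T\big[\tr\{H\nabla^2f(x)\}\big]^2dx+\frac{R}{n\sqrt{\det H}}
+o\Big(\|H\|^2+\frac1{n\sqrt{\det H}}\Big)
\end{equation}
as $H$ tends to zero in any manner. Here $R$ is the Epanechnikov constant, the smallest possible for a kernel with covariance matrix $H$. The support may have cusps, infinitely many components or a boundary of positive volume, and $H$ may be arbitrarily ill-conditioned. To our knowledge, such uniformity was not known for associated kernels even on the square. It allows us to optimize the MISE itself over full matrices.

Several ingredients are classical. Choosing weights by minimizing a bound on the mean squared error (MSE) goes back at least to Sacks and Ylvisaker (1978), and the optimality of the parabolic kernel to Epanechnikov (1969). The two leading terms of (\ref{intro}) form the usual criterion on $\R^d$; see Wand (1992) and Chac\'on and Duong (2018). The best matrix at a single point is due to Terrell and Scott (1992). The new step is Lemma~\ref{tail}, which bounds the total cost of the boundary without using its geometry. Its proof borrows a change of variables from Minty (1962), which also underlies the approximation of convex sets by Dudley (1974).

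Section~\ref{sec2} constructs the kernel, states the main theorem and derives the optimal bandwidth matrices, first global and then local. Section~\ref{sec3} solves the bivariate case and makes a comparison with the beta-Sarmanov kernel. Section~\ref{sec4} discusses the scope of the results. The main theorem is proved in Section~\ref{sec5}.

\section{Multivariate associated kernel estimators}\label{sec2}

We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set, $\|\cdot\|$ for the operator norm, and $t_+=\max(t,0)$. The letter $C$ denotes constants which depend only on $d$ and may change from line to line.

A \emph{support} is a nonempty Borel set $\T\subseteq\R^d$ such that $|\T\cap B(x,r)|>0$ for every ball $B(x,r)$ centred in $\T$. Any Borel set of positive volume becomes a support once a null set is removed. Let $X_1,\dots,X_n$ be independent with probability density function (pdf) $f$ on a known support $\T$. We study
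\begin{equation}\label{est}
\fn(x)=\frac1n\sum_{i=1}^nK_{x,H}(X_i),\quad x\in\T,\qquad
\MISE_n(H)=\E\int_\T(\fn-f)^2 .
\end{equation}
The matrix $H$ belongs to the set $\mathcal H$ of symmetric matrices whose eigenvalues $\lambda_1,\dots,\lambda_d$ lie in $(0,1]$. The upper bound only fixes the unit of length. Throughout,
\[
h=\max_j\lambda_j,\qquad \lambda=\min_j\lambda_j,\qquad \eps=(\det H)^{1/2}.
\]

\begin{Def}[Kokonendji and Som\'e, 2015]\label{assoc}
A family of pdfs $K_{x,H}$ is an associated kernel if, for each $x\in\T$, the support of $K_{x,H}$ contains $x$, and its mean $x+a(x,H)$ and covariance matrix $\mathbf B(x,H)$ satisfy $a(x,H)\to0$ and $\mathbf B(x,H)\to0$ as $H\to0$.
\end{Def}

\begin{Rq}\rm
This definition does not determine the order of the MISE. Take $\T=(0,1)$. The uniform pdf on $\T\cap[x-\sqrt h,x+\sqrt h]$ gives an integrated squared bias of order $h^{3/2}$, instead of $h^2$, when $f(x)=2x$. The uniform pdf on $[x-r,x+r]$ with $r=\min(\sqrt h,x,1-x)$ gives an infinite integrated variance when $f=1$. Both are associated kernels, and at each target they coincide for small $h$.
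\end{Rq}

Given $x$ and $H$, we attach to a pdf $K$ with finite second moments the quantities
\begin{gather*}
a=\int(u-x)K(u)du,\qquad \tau=\int|u-x|^2K(u)du,\\
\sigma=\int(u-x)^\top H^{-1}(u-x)K(u)du,
\end{gather*}
and the standardized pdf $k(w)=\eps K(x+H^{1/2}w)$. Thus $\|k\|_2^2=\eps\|K\|_2^2$, $\sigma=\int|w|^2k$ and $\tau=|a|^2+\tr\mathbf B$.

\begin{Ex}\rm
(Epanechnikov kernel) Let $k_0(w)=c\,(d+4-|w|^2)_+$, where
\[
c=\frac{d+2}{2\,|B(0,1)|\,(d+4)^{(d+2)/2}} .
\]
This pdf has mean zero, covariance matrix $I$ and $R:=\|k_0\|_2^2=4c$. We put $\gamma=c/d$. Since $k_0\ge4c$ on $[-1,1]^d$, we have $\gamma\le1$.
\end{Ex}

We need the optimality of $k_0$ with a remainder term.

\begin{Lem}\label{stab}
Every square integrable pdf $k$ with $\sigma=\int|w|^2k<\infty$ satisfies
\[
\|k\|_2^2+\gamma\sigma^2\ \ge\ R+\gamma d^2+\|k-k_0\|_2^2+\gamma(\sigma-d)^2 .
\]
In particular, $\sigma\le d$ implies $\|k\|_2^2\ge R$.
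\end{Lem}

\Proof Since $\gamma d=c$, the left side minus the right side equals
\[
2\int(k-k_0)(k_0+c|w|^2)\,dw=2c\int(k-k_0)\max(d+4,|w|^2)\,dw .
\]
The maximum has integral $d+4$ against $k_0$, and at least $d+4$ against $k$. $\blacksquare$

\subsection{Construction of the associated kernel}

Let $\mathcal Q$ be the family of cubes $Q=z+[0,1)^d$, $z\in\mathbb Z^d$, which meet $\T$, and put $Q^*=z+[-1,2]^d$. Let $\mathcal P_Q$ be the set of square integrable pdfs which vanish outside $\T\cap Q^*$. The cubes only serve to handle large supports: if $\T\subseteq[0,1]^d$, then $\T\cap Q^*=\T$.

\begin{Def}\label{kernel}
For $x\in\T\cap Q$ and $H\in\mathcal H$, the kernel $K_{x,H}$ is the minimizer over $\mathcal P_Q$ of
\begin{equation}\label{J}
J_x(K)=\eps\|K\|_2^2+|H^{-1}a|^2+\gamma\sigma^2+\lambda^{-2}(\tau-\sqrt h)_+^2 .
\end{equation}
The minimum is denoted by $J(x)$.
\end{Def}

The first three terms correspond to the variance, to the gradient part of the bias and to its curvature part. The fourth makes the kernel concentrate at every target, however eccentric $H$ is.

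\begin{Pro}\label{form}
The minimizer exists and is unique. With $a,\sigma,\tau$ its moments, put
\begin{equation}\label{G}
b=H^{-2}a,\qquad \nu=\lambda^{-2}(\tau-\sqrt h)_+,\qquad G(x)=J(x)+\nu\sqrt h .
\end{equation}
A version of the minimizer, used from now on, is $K_{x,H}=\eps^{-1}(q_x)_+\one_{\T\cap Q^*}$, where
\begin{equation}\label{q}
q_x(u)=G(x)-b^\top(u-x)-(u-x)^\top(\gamma\sigma H^{-1}+\nu I)(u-x).
\end{equation}
The functions $a,\sigma,\tau,J,G$ are continuous in $x$ on each $\T\cap Q$, and $K_{x,H}$ is an associated kernel.
\end{Pro}

\Proof The set $\mathcal P_Q$ is nonempty, closed and convex in $L^2(\T\cap Q^*)$, and $a,\sigma,\tau$ are continuous linear functions of $K$. So $J_x$ is continuous and strongly convex, and it has a unique minimizer $K$. Half of its gradient at $K$ is
\[
g(u)=\eps K(u)+b^\top(u-x)+(u-x)^\top(\gamma\sigma H^{-1}+\nu I)(u-x),
\]
and
\[
\int gK=\eps\|K\|_2^2+|H^{-1}a|^2+\gamma\sigma^2+\nu\tau=G(x).
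\]
By minimality, $\int gK'\ge G(x)$ for all $K'\in\mathcal P_Q$. Hence $g\ge G(x)$ almost everywhere on $\T\cap Q^*$, with equality almost everywhere on $\{K>0\}$. This means that $\eps K=(q_x)_+$.

For fixed $H$ there is a constant $L_H$ such that $|J_x(K')-J_{x'}(K')|\le L_H|x-x'|$ for all $x,x'\in\T\cap Q$ and $K'\in\mathcal P_Q$. Strong convexity gives
\[
\eps\|K_{x',H}-K_{x,H}\|_2^2\le J_x(K_{x',H})-J_x(K_{x,H})\le2L_H|x-x'|,
\]
and the continuity follows.

Since $q_x(x)=G(x)>0$, the support of $K_{x,H}$ contains $x$. Comparison with the uniform pdf on $\T\cap B(x,r)$, for $0<r\le1$, yields
\[
(\tau-\sqrt h)_+^2\le\lambda^2J(x)\le\frac{\lambda^2\eps}{|\T\cap B(x,r)|}+r^2+2r^4 .
\]
Letting $H\to0$ and then $r\to0$ shows that $\tau\to0$. Thus $a\to0$ and $\mathbf B\to0$. $\blacksquare$

The kernel is therefore a truncated paraboloid, determined by $d+3$ numbers. We measure its departure from the Epanechnikov kernel by the \emph{defect}
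\[
D_H(x)=J(x)-R-\gamma d^2,
\]
which depends neither on $f$ nor on $n$. By Lemma~\ref{stab},
\begin{equation}\label{defect}
D_H(x)\ \ge\ \|k-k_0\|_2^2+\gamma(\sigma-d)^2+|H^{-1}a|^2 .
\end{equation}

\subsection{Standard version of the estimator}

From now on $\fn$ uses the kernel of Definition~\ref{kernel}. We write $f\in\mathcal C^2(\T)$ if $f$ is the restriction to $\T$ of a $\mathcal C^2$ function on $\R^d$, still denoted by $f$. It need not vanish at the boundary of $\T$. For $j=0,1,2$, let $M_j=M_j(Q)$ be the maximum on $Q^*$ of the norm of $\nabla^jf$. Let $\omega_j=\omega_j(Q,h)$ be the largest norm of $\nabla^jf(u)-\nabla^jf(v)$ over $u,v\in Q^*$ with $|u-v|^2\le(d+4)h$. Finally, put
\[
\eta_Q(h)=\sup_{|v|^2\le(d+4)h}\big|\{x\in\T\cap Q:\ x+v\notin\T\}\big| .
\]
We have $\eta_Q\le1$. Translations are continuous in $L^1$, so $\eta_Q(h)\to0$ as $h\to0$ for every support.

\begin{The}\label{main}
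Let $\T$ be any support, $Q\in\mathcal Q$ and $H\in\mathcal H$.

(i) One has
\begin{equation}\label{intD}
\int_{\T\cap Q}D_H(x)\,dx\le C\big\{\eta_Q(h)^{d/(d+4)}+h^{d/8}\big\}.
\end{equation}
Moreover, $D_H(x)=0$ if $h\le(d+4)^{-2}$ and $x+H^{1/2}B(0,\sqrt{d+4})\subseteq\T$.

(ii) Let $f\in\mathcal C^2(\T)$ and $h\le(d+4)^{-1}$. For all $n\ge1$ and $x\in\T\cap Q$,
\begin{align}
\Big|\Bias\fn(x)-\tfrac12\tr\{H\nabla^2f(x)\}\Big|
&\le Ch\big\{(M_1+M_2)\sqrt{D_H(x)}+\omega_2\big\},\label{bias}\\
\Big|n\eps\Var\fn(x)-Rf(x)\Big|
&\le CM_0\big\{D_H(x)+\sqrt{D_H(x)}\big\}+R\,\omega_0+\eps M_0^2 .\label{var}
\end{align}
\end{The}

\Proof It is given in Section~\ref{sec5}.

\begin{Rq}\label{cusp}\rm
The right side of (\ref{intD}) does not involve the smallest eigenvalue of $H$, and it is bounded by a constant depending only on $d$. A pointwise bound of this kind is impossible, whatever the kernel. Indeed, if $H=hI$ and $\sigma\le t$, then at least half of the mass of $K$ lies in $E=\T\cap B(x,\sqrt{2th})$. Hence $\eps\|K\|_2^2\ge h^{d/2}/(4|E|)$, which tends to infinity at the tip of an outward cusp.
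\end{Rq}

To integrate over $\T$ we assume that
\begin{equation}\label{A}
f\in\mathcal C^2(\T)\quad\text{and}\quad\sum_{Q\in\mathcal Q}\{M_0(Q)+M_1(Q)^2+M_2(Q)^2\}<\infty .
\end{equation}
The sum is always finite if $\T$ is bounded. It is also finite if $f$ and its first two derivatives are $O(|x|^{-d-1})$ at infinity. For a symmetric matrix $A$, put
\[
\Psi(A)=\int_\T\big[\tr\{A\nabla^2f(x)\}\big]^2dx .
\]

\begin{Cor}\label{mise}
Assume (\ref{A}). As $h\to0$, uniformly in $n$ and in the matrices $H\in\mathcal H$ with largest eigenvalue $h$,
\begin{equation}\label{norms}
\int_\T\Big[\Bias\fn-\tfrac12\tr(H\nabla^2f)\Big]^2=o(h^2),\qquad
\int_\T\big|n\eps\Var\fn-Rf\big|=o(1).
\end{equation}
Consequently,
\begin{equation}\label{amise}
\MISE_n(H)=\frac14\Psi(H)+o(h^2)+\frac{R+o(1)}{n\sqrt{\det H}} .
\end{equation}
\end{Cor}

\Proof Put $\delta_Q=\int_{\T\cap Q}D_H$. By (\ref{bias}), (\ref{var}) and the Cauchy--Schwarz inequality, the two integrals in (\ref{norms}) are at most
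\[
Ch^2\sum_Q\{(M_1+M_2)^2\delta_Q+\omega_2^2\}\quad\text{and}\quad
C\sum_Q\{M_0(\delta_Q+\sqrt{\delta_Q})+\omega_0+h^{d/2}M_0^2\}.
\]
Replace $\delta_Q$ by its bound (\ref{intD}). Each term then depends on $H$ only through $h$, and tends to zero. Since $\eta_Q\le1$ and $\omega_j\le2M_j$, condition (\ref{A}) allows dominated convergence, and (\ref{norms}) follows. We deduce (\ref{amise}) from $\Psi(H)=O(h^2)$ and $\int_\T f=1$. $\blacksquare$

\medskip
We now choose $H$. A \emph{form} of bandwidth matrices is a closed convex cone $\mathcal K$ of positive semidefinite matrices which contains a definite one. The full, diagonal and Scott forms are examples. For positive definite $A$, let
\[
\Phi(A)=\tfrac14\Psi(A)+R(\det A)^{-1/2}.
\]

\begin{Pro}\label{opt}
Assume (\ref{A}), and let $\mathcal K$ be a form.

(i) Suppose that $\Psi(A)>0$ for all nonzero $A\in\mathcal K$. Then $\Phi$ has a unique minimizer $A_*$ in $\mathcal K$. Every sequence $H_n\to0$ in $\mathcal K\cap\mathcal H$ satisfies
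\[
\liminf_{n\to\infty}n^{4/(d+4)}\MISE_n(H_n)\ge\Phi(A_*),
\]
and $n^{4/(d+4)}\MISE_n(H_n)\to\Phi(A_*)$ if and only if $n^{2/(d+4)}H_n\to A_*$. For the full form, $A_*$ is the only positive definite solution of
\begin{equation}\label{euler}
\int_\T\tr\{A\nabla^2f(x)\}\,\nabla^2f(x)\,dx=R(\det A)^{-1/2}A^{-1}.
\end{equation}

(ii) Otherwise $\Phi$ has no minimizer in $\mathcal K$, and $\MISE_n(H_n)=o(n^{-4/(d+4)})$ for some sequence $H_n\to0$ in $\mathcal K\cap\mathcal H$.
\end{Pro}

\Proof (i) By compactness, $\Psi(A)\ge\psi\|A\|^2$ on $\mathcal K$ for some $\psi>0$. So the sublevel sets of $\Phi$ in $\mathcal K$ are compact sets of definite matrices. The function $\Psi$ is convex and $\exp(-\frac12\log\det A)$ is strictly convex. Hence the minimizer exists, is unique, and is the limit of every minimizing sequence. The same lower bound on $\Psi$ turns (\ref{amise}) into
\[
n^{4/(d+4)}\MISE_n(H_n)=\{1+o(1)\}\,\Phi(n^{2/(d+4)}H_n)
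\]
for every $H_n\to0$ in $\mathcal K\cap\mathcal H$. This proves the assertions on the MISE. Equation (\ref{euler}) says that the gradient of $\Phi$ vanishes.

(ii) Let $A_0\in\mathcal K$ be nonzero with $\Psi(A_0)=0$, and let $A_1\in\mathcal K$ be definite. Then $\Psi(sA_0+\delta A_1)=\delta^2\Psi(A_1)$, while $\det(sA_0+\delta A_1)\to\infty$ as $s\to\infty$ for each $\delta>0$. Thus the positive function $\Phi$ has infimum zero. For each fixed definite $A$, (\ref{amise}) gives $n^{4/(d+4)}\MISE_n(n^{-2/(d+4)}A)\to\Phi(A)$. A diagonal argument concludes. $\blacksquare$

\medskip
Case (i) holds for every form as soon as $\nabla^2f$ is definite at one point of $\T$. The minimization step is not tied to our kernel. Suppose that the asymptotic MISE of an associated kernel is $\Psi'(H)+Vn^{-1}(\det H)^{-r}$, with $V,r>0$ and $\Psi'$ a nonnegative quadratic form which is positive on $\mathcal K\setminus\{0\}$. The same argument gives a unique minimizer, equal to $n^{-1/(dr+2)}$ times a fixed matrix. It is the passage to the true MISE which requires Theorem~\ref{main}.

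That theorem also gives a bound which needs neither two derivatives nor a small $H$, and which separates the directions.

\begin{Pro}\label{finite}
Let $\T$ be bounded and $N=\#\mathcal Q$. Let $e_1,\dots,e_m$ be unit vectors, with $m\le d$, and let $\beta_1,\dots,\beta_m\in(0,2]$. Suppose that $f\le L$ and that, for each $x\in\T$, there are $v_j(x)\in[-L,L]$ with
\[
\Big|f(u)-f(x)-\sum_{j=1}^mv_j(x)\,e_j^\top(u-x)\Big|\le L\sum_{j=1}^m|e_j^\top(u-x)|^{\beta_j},\qquad u\in\T .
\]
Then, for all $n\ge1$ and $H\in\mathcal H$,
\[
\MISE_n(H)\le CN\Big\{L^2\sum_{j=1}^m|He_j|^{\beta_j}+\frac{L}{n\sqrt{\det H}}\Big\}.
\]
\end{Pro}

\Proof We have $|e_j^\top a|\le|He_j|\,|H^{-1}a|\le|He_j|\sqrt{J(x)}$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\int|e_j^\top(u-x)|^{\beta_j}K_{x,H}(u)du\le(e_j^\top He_j\,\sigma)^{\beta_j/2}\le|He_j|^{\beta_j/2}(1+\sigma).
\]
As $|He_j|\le1$ and $\gamma\sigma^2\le J(x)$, the squared bias is at most $CL^2\{1+J(x)\}\sum_j|He_j|^{\beta_j}$. The variance is at most $LJ(x)/(n\eps)$. Finally, $\int_\T(1+J)\le CN$ by (\ref{intD}). $\blacksquare$

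\begin{Ex}\rm
(A full matrix can change the rate) Let $\T$ be bounded and $f(x)=g(e^\top x)$, where $g\in\mathcal C^2(\R)$ and the unit vector $e$ has no zero coordinate. Assume that $g''(e^\top x)$ does not vanish identically on $\T$. Then $\Psi(A)$ is a positive multiple of $(e^\top Ae)^2$. By Proposition~\ref{opt}(i), the best rate for diagonal or Scott matrices $H_n\to0$ is exactly $n^{-4/(d+4)}$. For the full matrix $H_n=n^{-2/5}ee^\top+\delta_n(I-ee^\top)$, Proposition~\ref{finite} gives $O(n^{-4/5}\delta_n^{-(d-1)/2})$. Here $\delta_n\in(0,1]$ may be constant or tend to zero as slowly as desired.
\end{Ex}

\subsection{Local version of the estimator}

In this subsection $\T$ is bounded and $f\in\mathcal C^2(\T)$. The dispersion of a beta or gamma kernel varies with the target. To compare our kernel with all such competitors, we let $H$ depend on $x$. For $x\in\T$ and positive definite $A$, put
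\[
F(x,A)=\tfrac14\big[\tr\{A\nabla^2f(x)\}\big]^2+Rf(x)(\det A)^{-1/2},\qquad \varphi(x)=\inf_AF(x,A).
\]
The infimum is found as in Terrell and Scott (1992). If $\nabla^2f(x)$ is not definite, there is a unit vector $e$ with $e^\top\nabla^2f(x)e=0$, and the matrices $s\,ee^\top+\delta I$ show that $\varphi(x)=0$. If $P=\pm\nabla^2f(x)$ is positive definite, the inequality $\det(AP)\le\{\tr(AP)/d\}^d$ reduces the problem to the multiples of $P^{-1}$. Writing $\T_+$ for the part of $\T$ where $\nabla^2f$ is definite, we get
\begin{equation}\label{Cf}
\Phi_{\rm loc}:=\int_\T\varphi=\frac{d+4}4\,d^{d/(d+4)}\int_{\T_+}\big\{R^2f^2\,|\det\nabla^2f|\big\}^{2/(d+4)}\ \le\ \inf_A\Phi(A).
\end{equation}

\begin{Def}
A sequence of nonrandom pdfs $K_{n,x}(u)$ on $\T$, measurable in $(x,u)$, is centred if, for almost every $x\in\T$ and every $r>0$, its moments satisfy
\[
\tau_n\to0,\qquad |a_n|=o(\tau_n),\qquad \int_{|u-x|>r}|u-x|^2K_{n,x}(u)du=o(\tau_n).
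\]
\end{Def}

Such kernels may depend on $f$. The modified beta and beta-Sarmanov kernels of Chen (1999) and Kokonendji and Som\'e (2015) are centred for any bandwidths tending to zero. Indeed, at an interior point they eventually have $a_n=0$, and their fourth moments about $x$ are $O(\tau_n^2)$.

\begin{Pro}\label{lower}
For every centred sequence, the estimator $n^{-1}\sum_iK_{n,x}(X_i)$ satisfies
\[
\liminf_{n\to\infty}n^{4/(d+4)}\MISE\ge\Phi_{\rm loc}.
\]
\end{Pro}

\Proof Fix a point $x$ at which the centring conditions hold and $\varphi(x)>0$. Then $f(x)>0$, and $P=\pm\nabla^2f(x)$ is positive definite for one choice of sign. The number $m_n=\int(u-x)^\top P(u-x)K_{n,x}(u)du$ is of exact order $\tau_n$. By Taylor's formula, the absolute bias is $\{\frac12+o(1)\}m_n$.

Fix $\theta\in(0,1)$ and a ball around $x$ on which $f\ge\theta f(x)$. The mass $p_n$ of $K_{n,x}$ in this ball tends to one. Let $K'$ be the normalized restriction of $K_{n,x}$ to the ball, and let $H_n=m_nP^{-1}/(dp_n)$. Relative to $H_n$, the pdf $K'$ has $\sigma\le d$. Lemma~\ref{stab} gives $\|K'\|_2^2\ge R(\det H_n)^{-1/2}$, so $n$ times the variance is at least
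\[
\theta f(x)\,p_n^2\,R(\det H_n)^{-1/2}-\sup_\T f^2 .
\]
Since $|\tr\{H_n\nabla^2f(x)\}|=m_n/p_n$, we obtain
\[
n^{4/(d+4)}\MSE(x)\ge\{\theta+o(1)\}F(x,n^{2/(d+4)}H_n)-o(1)\ge\theta\varphi(x)-o(1).
\]
Let $\theta\to1$ and apply Fatou's lemma. $\blacksquare$

\medskip
This bound can be reached from the data by a hold-out form of least squares cross-validation. For $n\ge8$, proceed as follows.

\medskip\noindent\textbf{First step.} Cut $\T$ along the dyadic cubes of side $2^{-\ell}$, where $\ell$ is the largest integer with $2^{\ell d}\le\log n$. Let $\mathcal F_n$ be the set of maps $H(\cdot):\T\to\mathcal H$ which are constant on each piece and such that $n^3H(x)$ has integer entries. Write $\MISE_n\{H(\cdot)\}$ for the risk of (\ref{est}) when $H(x)$ is used at the target $x$.

\medskip\noindent\textbf{Second step.} Put $m=\lfloor n/\log n\rfloor$. With each $H(\cdot)\in\mathcal F_n$ associate the candidate
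\[
g(x)=\min\Big\{\frac1{n-m}\sum_{i\le n-m}K_{x,H(x)}(X_i),\ \log n\Big\}.
\]
Let $\widetilde f_n$ be a candidate which minimizes $\int_\T g^2-\frac2m\sum_{i>n-m}g(X_i)$.

\begin{Pro}\label{cv}
There is a constant $C_\T$, depending only on $d$ and $\#\mathcal Q$, such that
\begin{equation}\label{oracle}
\E\int_\T(\widetilde f_n-f)^2\le\Big(1+\frac C{\log n}\Big)\min_{\mathcal F_n}\MISE_n\{H(\cdot)\}+C_\T\frac{(\log n)^5}n
\end{equation}
whenever $\sup_\T f\le\log n$. Moreover,
\[
\limsup_{n\to\infty}n^{4/(d+4)}\,\E\int_\T(\widetilde f_n-f)^2\le\Phi_{\rm loc}.
\]
\end{Pro}

\Proof The argument for (\ref{oracle}) is the usual one for hold-out selection; see, e.g., Wegkamp (1999). We use Bernstein's inequality (Boucheron et al., 2013, Theorem~2.10). If $|Y|\le L$ and $\E Y^2\le v$, the mean of $m$ independent copies of $Y$ exceeds $\E Y+\sqrt{2vz/m}+Lz/(3m)$ with probability at most $e^{-z}$.

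Fix an element of $\mathcal F_n$ which attains the minimum in (\ref{oracle}), and let $g_0$ be its candidate. Condition on the first $n-m$ observations. Put $L=\log n$, $\theta=1/L$, $r(g)=\int_\T(g-f)^2$ and
\[
Z(g)=\frac1m\sum_{i>n-m}(g-g_0)(X_i)-\int_\T(g-g_0)f .
\]
By definition, $r(\widetilde f_n)\le r(g_0)+2Z(\widetilde f_n)$. Also $|g-g_0|\le L$ and $\int(g-g_0)^2f\le2L\{r(g)+r(g_0)\}$. By a union bound, with probability at least $1-e^{-z}$ all candidates satisfy
\[
2Z(g)\le\theta\{r(g)+r(g_0)\}+\frac{5L(z+\log\#\mathcal F_n)}{\theta m}.
\]
Integrating this tail bound and removing the conditioning, we get
\[
(1-\theta)\,\E r(\widetilde f_n)\le(1+\theta)\,\E r(g_0)+\frac{5L(1+\log\#\mathcal F_n)}{\theta m}.
\]
Truncation at $L$ does not increase the error, so $\E r(g_0)$ is at most $n/(n-m)$ times the minimum in (\ref{oracle}). As $\log\#\mathcal F_n\le C\,\#\mathcal Q\,(\log n)^2$, inequality (\ref{oracle}) follows.

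For the second claim, let $\delta>0$ and let $(A_i)$ be dense in the positive definite matrices. By dominated convergence, $\int_\T\min_{i\le i_0}F(x,A_i)dx\le\Phi_{\rm loc}+\delta$ for some $i_0$. The functions $F(\cdot,A_i)$, $i\le i_0$, are uniformly continuous on $\T$. Hence there is a map $A(\cdot)$, constant on the pieces of a fixed dyadic partition, with $\int_\T F\{x,A(x)\}dx\le\Phi_{\rm loc}+2\delta$.

For large $n$, rounding the entries of $n^{-2/(d+4)}A(\cdot)$ gives an element $H_n(\cdot)$ of $\mathcal F_n$ with $n^{2/(d+4)}H_n(\cdot)\to A(\cdot)$. Applying (\ref{norms}) on each of the finitely many pieces, we find that $n^{4/(d+4)}\MISE_n\{H_n(\cdot)\}$ tends to $\int_\T F\{x,A(x)\}dx$. Use (\ref{oracle}) and let $\delta\to0$. $\blacksquare$

\section{Bivariate kernel with correlation structure}\label{sec3}

Let $d=2$, so that $k_0(w)=(6-|w|^2)_+/(18\pi)$ and $R=2/(9\pi)$.

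\subsection{Optimal full bandwidth matrix}

Write $\vech A=(a_{11},a_{12},a_{22})^\top$ and $s=(\partial_{11}f,\,2\partial_{12}f,\,\partial_{22}f)^\top$, and put
\[
\Gamma=\int_\T s(x)s(x)^\top dx,\qquad
\Lambda=\begin{pmatrix}0&0&1/2\\0&-1&0\\1/2&0&0\end{pmatrix}.
\]
For $v=\vech A$ we have $\Psi(A)=v^\top\Gamma v$ and $\det A=v^\top\Lambda v$.

\begin{Pro}
Assume that case (i) of Proposition~\ref{opt} holds for the full form. Then the cubic equation $\det(\Gamma-\kappa\Lambda)=0$ has exactly one positive root $\kappa$. The null space of $\Gamma-\kappa\Lambda$ is spanned by $\vech A_1$, where $A_1$ is positive definite with determinant one. The asymptotically optimal full matrix and its risk are
\[
H_{\rm opt}=\Big(\frac4{9\pi\kappa n}\Big)^{1/3}A_1,\qquad
\MISE_n(H_{\rm opt})\sim\Big(\frac{\kappa}{12\pi^2n^2}\Big)^{1/3}.
\]
\end{Pro}

\Proof The matrix $A_1=A_*/\sqrt{\det A_*}$ is the unique minimizer of $\Psi$ among positive definite matrices of determinant one. Put $\kappa=\Psi(A_1)>0$ and $v_1=\vech A_1$. Then $\Psi(A)\ge\kappa\det A$ for every symmetric $A$. This is clear if $\det A\le0$, and otherwise $A$ or $-A$ is positive definite. Thus $\Gamma-\kappa\Lambda$ is positive semidefinite, and equality at $A_1$ gives $(\Gamma-\kappa\Lambda)v_1=0$.

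Conversely, let $(\Gamma-\kappa'\Lambda)v=0$ with $\kappa'>0$ and $v=\vech A\ne0$. Then $\kappa'\det A=\Psi(A)\ge0$, so $A$ is positive semidefinite up to a change of sign. By assumption $\Psi(A)>0$, so $A$ is definite. Hence $v_1^\top\Lambda v=\frac12\tr(A_1^{-1}A)\ne0$. By symmetry $(\kappa-\kappa')v_1^\top\Lambda v=0$, so $\kappa'=\kappa$. The uniqueness of $A_1$ then shows that $A$ is proportional to $A_1$.

Finally, $\Phi(tA_1)=\kappa t^2/4+R/t$ is smallest at $t^3=2R/\kappa$, which gives both formulas. $\blacksquare$

\subsection{Comparison with the beta-Sarmanov kernel}

On $[0,1]^2$, Kokonendji and Som\'e (2015, Section~3.2) use the kernel
\[
g_1(u_1)g_2(u_2)\{1+\rho\,z_1(u_1)z_2(u_2)\},\qquad \rho=h_{12}/\sqrt{h_{11}h_{22}}.
\]
Here $g_j$ is the beta pdf with parameters $1+x_j/h_{jj}$ and $1+(1-x_j)/h_{jj}$, and $z_j(u_j)$ is $u_j$ standardized under $g_j$. The correlation of this kernel is $\rho$.

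At $x_j=0$ one finds $z_j(1)=\{(1+h_{jj})(1+3h_{jj})\}^{1/2}/h_{jj}\ge1/h_{jj}$. By symmetry, $z_j(0)\le-1/h_{jj}$ at $x_j=1$. Nonnegativity of the kernel at the targets $(0,0)$ and $(0,1)$ therefore forces
\[
|\rho|\le h_{11}h_{22}.
\]
So the Sarmanov correlation disappears as $H\to0$. The kernel of Definition~\ref{kernel} has no such restriction. By (\ref{moment}) below, its second moments satisfy
\[
\big\|H^{-1/2}(aa^\top+\mathbf B)H^{-1/2}-I\big\|\le C\sqrt{D_H(x)}
\]
for every correlation of $H$ in $(-1,1)$. By (\ref{intD}), the right side tends to zero in $L^2([0,1]^2)$ as $H\to0$.

\section{Summary and final remarks}\label{sec4}

Every support carries an associated kernel for which the boundary has no first-order effect on the MISE, uniformly over full bandwidth matrices. This gives the asymptotically optimal matrix of each form, a necessary and sufficient condition for its existence at the usual rate, and a closed formula in dimension two. On bounded supports, the cross-validated estimator is asymptotically at least as good as every centred associated kernel estimator, even one tuned with knowledge of $f$.

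The results have some limits. The support must be known. The bounds at individual boundary points can be large, as Remark~\ref{cusp} shows they must be in general. Proposition~\ref{lower} does not cover kernels whose bias keeps a gradient term, since that term may offset the curvature term for a particular density. As is usual with associated kernels, the total mass of $\fn$ is not exactly one; on a bounded support, its mean squared distance from one is at most $|\T|\MISE_n(H)$. Finally, the kernel is obtained near the boundary by solving a convex problem at each target, and we have not studied its numerical performance.

\section{Appendix}\label{sec5}

We prove Theorem~\ref{main}. The key point is a tail bound for the function $G$ of (\ref{G}), which satisfies $G\ge J\ge D_H\ge0$.

\begin{Lem}\label{tail}
For every support $\T$, $Q\in\mathcal Q$, $H\in\mathcal H$ and $t\ge1$,
\[
\int_{\T\cap Q\cap\{G>t\}}G(x)\,dx\le C\big(t^{-d/4}+h^{d/8}\big).
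\]
\end{Lem}

\Proof We may assume that $|\T\cap Q|>0$. Put $S_t=\{x\in\T\cap Q:\ t<G(x)\le2t\}$. We shall split $S_t$ into classes in which, for any two points, the kernel of one is large at the other. Since kernels have mass one, each class must have a small volume.

\emph{Step 1: pairs of targets.} For $x\in S_t$, (\ref{J}), (\ref{G}) and $\gamma\le1$ give
\begin{equation}\label{level}
|Hb|=|H^{-1}a|\le\sqrt{2t},\qquad \gamma\sigma\le\sqrt{2t},\qquad \nu\le2t/\sqrt h .
\end{equation}
The matrix $\gamma\sigma H^{-1}+\nu I$ in (\ref{q}) is therefore dominated by
\[
W=\sqrt{2t}\,H^{-1}+2t\,h^{-1/2}I,
\]
which does not depend on $x$. Define
\[
\zeta(x)=t^{-1/2}W^{-1/2}\{b(x)-3Wx\}.
\]
Let $x,x'\in S_t$ and $\Delta=x-x'$. By Proposition~\ref{form},
\begin{align*}
\eps\{K_{x,H}(x')+K_{x',H}(x)\}
&\ge q_x(x')+q_{x'}(x)\\
&\ge2t+\{b(x)-b(x')\}^\top\Delta-2\Delta^\top W\Delta\\
&=2t+\sqrt t\,\{\zeta(x)-\zeta(x')\}^\top W^{1/2}\Delta+|W^{1/2}\Delta|^2\\
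&\ge2t-\frac t4|\zeta(x)-\zeta(x')|^2 .
\end{align*}
Let $S\subseteq S_t$ be a Borel set such that $\zeta(S)$ has diameter at most $2$. The last expression is at least $t$ on $S\times S$. Integrating over $S\times S$ gives $t|S|^2\le2\eps|S|$, and so
\begin{equation}\label{class}
\int_SG\le2t|S|\le4\eps .
\end{equation}

\emph{Step 2: the number of classes.} Use coordinates in an orthonormal eigenbasis of $H$. The eigenvalues of $W$ are $\mu_j=\sqrt{2t}/\lambda_j+2t/\sqrt h$. By (\ref{level}), $|b_j(x)|\le\mu_j$ on $S_t$, and $x_j$ ranges over an interval of length at most $\sqrt d$. Hence $\zeta_j$ ranges over an interval of length at most $(2+3\sqrt d)\sqrt{\mu_j/t}$.

Since $\mu_j/t\ge2$, the set $\zeta(S_t)$ is covered by at most $C\prod_j\sqrt{\mu_j/t}$ cubes of diameter $2$. By (\ref{class}) and $\lambda_j/\sqrt h\le\sqrt{\lambda_j}$,
\begin{equation}\label{onelevel}
\int_{S_t}G\le C\prod_{j=1}^d\Big(\frac{\lambda_j\mu_j}t\Big)^{1/2}\le C\prod_{j=1}^d\big(t^{-1/4}+\lambda_j^{1/4}\big).
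\end{equation}

\emph{Step 3: summation over the levels.} Comparison with the uniform pdf on $\T\cap Q$ gives $J\le\eps/|\T\cap Q|+C\lambda^{-2}$ on $\T\cap Q$. Also $\nu\le\sqrt J/\lambda$. Hence, for some $C_1$ depending only on $d$,
\[
G\le2J+\lambda^{-2}\le\frac{2\eps}{|\T\cap Q|}+C_1\lambda^{-2}.
\]
Where $G>2C_1\lambda^{-2}$, this implies $G\le4\eps/|\T\cap Q|$. That part of $\T\cap Q$ contributes at most $4\eps\le4h^{d/2}$ to the integral.

The rest of $\{G>t\}$ is covered by the sets $S_{2^it}$ with $i\ge0$ and $2^it<2C_1\lambda^{-2}$. There are at most $C\log(e/\lambda)$ of them. Apply (\ref{onelevel}) to each one. Keep the factor which belongs to the smallest eigenvalue, and bound each of the others by $t^{-1/4}+h^{1/4}$. The sum over $i$ is then at most
\[
C\big(t^{-1/4}+h^{1/4}\big)^{d-1}\big\{t^{-1/4}+\lambda^{1/4}\log(e/\lambda)\big\}.
\]
Since $\lambda^{1/4}\log(e/\lambda)\le C\lambda^{1/8}\le Ch^{1/8}$, this is at most $C(t^{-1/4}+h^{1/8})^d$. $\blacksquare$

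\medskip\noindent\textbf{Proof of Theorem~\ref{main}(i).}
Lemma~\ref{tail} with $t=1$ gives $\int_{\T\cap Q}D_H\le C$. This proves (\ref{intD}) when $h>(d+4)^{-2}$. Assume now that $h\le(d+4)^{-2}$, write $\eta=\eta_Q(h)$, and put
\[
p(x)=\int k_0(w)\,\one_\T(x+H^{1/2}w)\,\one_\T(x-H^{1/2}w)\,dw .
\]
By Fubini's theorem, $\int_{\T\cap Q}(1-p)\le2\eta$. If $p(x)>0$, consider the pdf
\[
K'(u)=\frac{k_0\{H^{-1/2}(u-x)\}\,\one_\T(u)\,\one_\T(2x-u)}{\eps\,p(x)} .
\]
It vanishes unless $|u-x|^2\le(d+4)h\le\sqrt h\le1$. So it belongs to $\mathcal P_Q$, and the last term of (\ref{J}) is zero. It is symmetric about $x$, so $a=0$. Also $\eps\|K'\|_2^2\le R/p(x)^2$ and $\sigma\le d/p(x)$. Therefore
\[
D_H(x)\le(R+\gamma d^2)\{p(x)^{-2}-1\}.
\]
In particular $D_H(x)=0$ when $p(x)=1$, which proves the last assertion of (i).

On $\{p\ge1/2\}$ we have $D_H\le C(1-p)$, so this set contributes at most $C\eta$. The set $E=\{x\in\T\cap Q:\ p(x)<1/2\}$ has volume at most $4\eta$, and it is null if $\eta=0$. Otherwise Lemma~\ref{tail} gives, for every $t\ge1$,
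\[
\int_ED_H\le4\eta t+C\big(t^{-d/4}+h^{d/8}\big).
\]
The choice $t=\eta^{-4/(d+4)}$ yields (\ref{intD}). $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{main}(ii).}
Let $k$ be the standardized form of $K_{x,H}$, and write $D=D_H(x)$. Since $(d+4)h\le1$, both $k(w)$ and $k_0(w)$ vanish unless $x+H^{1/2}w\in Q^*$. The function $(k_0-k)_+$ vanishes outside $B(0,\sqrt{d+4})$. Hence (\ref{defect}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{moment}
\int|w|^2|k-k_0|\,dw=\sigma-d+2\int|w|^2(k_0-k)_+\,dw\le C\sqrt D .
\end{equation}

Put $r(w)=f(x+H^{1/2}w)-f(x)-\nabla f(x)^\top H^{1/2}w$. As $K_{x,H}$ is a pdf on $\T$,
\[
\Bias\fn(x)=a^\top\nabla f(x)+\int r\,(k-k_0)+\int r\,k_0 .
\]
By (\ref{defect}), the first term is at most $hM_1\sqrt D$ in absolute value. Taylor's formula on the convex set $Q^*$ gives $|r(w)|\le\frac12hM_2|w|^2$, so (\ref{moment}) bounds the second term by $ChM_2\sqrt D$. Since $k_0$ has covariance matrix $I$, the third term differs from $\frac12\tr\{H\nabla^2f(x)\}$ by at most $\frac12dh\,\omega_2$. This proves (\ref{bias}).

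For the variance, a change of variables gives
\[
n\eps\Var\fn(x)=\int k(w)^2f(x+H^{1/2}w)\,dw-\eps\{\E\fn(x)\}^2 .
\]
The last term is at most $\eps M_0^2$. By (\ref{defect}),
\[
\int|k^2-k_0^2|\le\|k-k_0\|_2\big(\|k-k_0\|_2+2\sqrt R\big)\le D+2\sqrt{RD}.
\]
Finally, $\int k_0(w)^2f(x+H^{1/2}w)\,dw$ differs from $Rf(x)$ by at most $R\,\omega_0$. This proves (\ref{var}). $\blacksquare$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Belzile, L.R., Desgagn\'e, A., Genest, C., Ouimet, F., 2025. Normal approximations for the multivariate inverse Gaussian distribution and asymmetric kernel smoothing on $d$-dimensional half-spaces. arXiv:2209.04757.
\item Bertin, K., Genest, C., Klutchnikoff, N., Ouimet, F., 2023. Minimax properties of Dirichlet kernel density estimators. J. Multivariate Anal. 195, 105158.
\item Bertin, K., Klutchnikoff, N., 2026. A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.
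\item Bertin, K., Klutchnikoff, N., Ouimet, F., 2025. A new adaptive local polynomial density estimation procedure on complicated domains. arXiv:2308.01156.
\item Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.
\item Bouezmarni, T., Rombouts, J.V.K., 2010. Nonparametric density estimation for multivariate bounded data. J. Statist. Plann. Inference 140, 139--152.
\item Chac\'on, J.E., Duong, T., 2018. Multivariate Kernel Smoothing and Its Applications. CRC Press.
\item Chen, S.X., 1999. Beta kernel estimators for density functions. Comput. Statist. Data Anal. 31, 131--145.
\item Chen, S.X., 2000. Probability density function estimation using gamma kernels. Ann. Inst. Statist. Math. 52, 471--480.
\item Dudley, R.M., 1974. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 227--236.
\item Epanechnikov, V.A., 1969. Non-parametric estimation of a multivariate probability density. Theory Probab. Appl. 14, 153--158.
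\item Igarashi, G., 2018. Multivariate density estimation using a multivariate weighted log-normal kernel. Sankhy\=a A 80, 247--266.
\item Kakizawa, Y., 2022. Multivariate elliptical-based Birnbaum--Saunders kernel density estimation for nonnegative data. J. Multivariate Anal. 187, 104834.
\item Kokonendji, C.C., Som\'e, S.M., 2015. On multivariate associated kernels for smoothing general density functions. arXiv:1502.01173.
\item Minty, G.J., 1962. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341--346.
\item M\"uller, H.-G., Stadtm\"uller, U., 1999. Multivariate boundary kernels and a continuous least squares principle. J. Roy. Statist. Soc. B 61, 439--458.
\item Ouimet, F., Tolosana-Delgado, R., 2022. Asymptotic properties of Dirichlet kernel density estimators. J. Multivariate Anal. 187, 104832.
\item Sacks, J., Ylvisaker, D., 1978. Linear estimation for approximately linear models. Ann. Statist. 6, 1122--1137.
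\item Terrell, G.R., Scott, D.W., 1992. Variable kernel density estimation. Ann. Statist. 20, 1236--1265.
\item Wand, M.P., 1992. Error analysis for general multivariate kernel estimators. J. Nonparametr. Statist. 2, 1--15.
\item Wegkamp, M.H., 1999. Quasi-universal bandwidth selection for kernel density estimators. Canad. J. Statist. 27, 409--420.
\end{list}

\end{document}
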